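# Sharp Convergence Rates for Conditional Markov Chains with Arbitrary Feature Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Markov Chains, or Linear-Chain Conditional Random Fields, model a sequence of labels given a sequence of observations. Sinn and Chen proved strong consistency of the Maximum Likelihood estimate under concentration, tail and moment conditions, assuming a compact parameter space and a non-singular limiting Hessian. We show that ergodicity of the observations and an explicit condition, equivalent to identifiability, give the rate $\sqrt{\log n/n}$ in probability for arbitrary features. If the features have a moment of order $p\ge1$, the error is $o(n^{-(p-1)/(2p-1)})$ almost surely. Both rates are sharp. In particular, the first moment is the threshold for strong consistency, and $\sqrt n$-consistency can fail even for features with exponential tails.

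## 1 Introduction

A Conditional Random Field [1] specifies the law of labels given observations through weighted feature functions, and leaves the law of the observations unspecified. When the labels are arranged on a line, it is called a Conditional Markov Chain (CMC). We ask how accurately Maximum Likelihood recovers the weights from one long labelled sequence.

Sinn and Poupart [2] proved strong consistency for bounded features. Sinn and Chen [3, Theorem 5] extended this to unbounded features by means of mixing estimates. They require Hoeffding-type inequalities for the observations, a tail condition, second moments, a compact parameter space and a non-singular limiting Hessian. They give no rate, and leave sufficient conditions for identifiability as an open problem. Their later paper [4] proves Central Limit Theorems for real-valued functionals of CMCs. Xiang and Neville [5] treat more general graphs under weak dependence assumptions. For logistic regression, Chardon, Pathak and Zhivotovskiy [6] bound the likelihood ratio statistic over arbitrary designs and show that it carries a logarithmic factor in the worst case.

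This paper makes three contributions. First, it characterizes identifiability. Second, it proves the rate $\sqrt{\log n/n}$ for every identifiable CMC with ergodic observations, without moment, mixing or compactness assumptions, and gives almost sure rates under each moment condition. Third, it shows that these rates cannot be improved. Unlike the lower bound in [6], ours concern the estimate itself, under one process that does not change with the sample size.

Sec. 2 sets up the model, and Sec. 3 treats identifiability. Sec. 4 bounds likelihood ratios uniformly in the features. The main result, Theorem 3, is in Sec. 5. Sec. 6 proves its optimality, and Sec. 7 lists open questions.

## 2 Conditional Markov Chains

**Preliminaries.** The observations $X=(X_t)_{t\in\mathbb Z}$ take values in a metric space $\mathcal X$. The labels $Y=(Y_t)_{t\in\mathbb Z}$ take values in a set $\mathcal Y$ with $q\ge2$ elements. We write $|\cdot|$ for the Euclidean norm. The only standing assumption on the features is:

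(A1) The feature vector $f:\mathcal X\times\mathcal Y\times\mathcal Y\to\mathbb R^d$ is measurable.

For a path $y=(y_s,\dots,y_t)$ of labels, put
$$S_{s,t}(y)=\sum_{r=s+1}^t f(X_r,y_{r-1},y_r),\qquad F_t=\max_{i,j}|f(X_t,i,j)|.$$
Given weights $\lambda\in\mathbb R^d$, let $M_t$ be the matrix with entries $\exp(\lambda^Tf(X_t,i,j))$.

**Definition.** A *chain law* on $[s,t]$ is a distribution on paths proportional to
$$a(y_s)\exp\big(\lambda^TS_{s,t}(y)\big)\,b(y_t),$$
where $a,b$ are non-zero, non-negative vectors. It is *free* if $a=b\equiv1$, and *pinned* if $a,b$ are point masses. On $[0,n]$ we denote the free law by $Q_\lambda$, and the law pinned at $y_0=i$, $y_n=j$ by $Q_\lambda^{ij}$. As in [2,3], the law of $Y$ given $X$ is the limit of the free laws as the interval increases to $\mathbb Z$. The joint law is denoted by $\mathbb P_\lambda$.

**Basic properties.** The restriction of a chain law to a subinterval is a chain law. So is a limit of chain laws on a fixed interval, since $a,b$ can be normalized to lie in a compact set. Hence, given $X$, $Y_0=i$ and $Y_n=j$, the path $(Y_0,\dots,Y_n)$ has law $Q_\lambda^{ij}$. The only mixing estimate we need is Doeblin's classical one (see [7]).

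**Proposition 1.** *Let $\delta_r=e^{-2|\lambda|F_r}$ and $s\le v\le w\le t$. For two chain laws on $[s,t]$ with weights $\lambda$, the total variation distance between their marginals on $[v,w]$ is at most*
$$\prod_{r=s+1}^{v}(1-\delta_r)+\prod_{r=w+1}^{t}(1-\delta_r).$$

*Proof.* Put $\beta_r=M_{r+1}\cdots M_tb$. A chain law is Markov, with transition probabilities
$$\frac{M_r(i,j)\beta_r(j)}{\sum_kM_r(i,k)\beta_r(k)}\ \ge\ \delta_r\frac{\beta_r(j)}{\sum_k\beta_r(k)}.$$
They do not involve $a$, and step $r$ contracts total variation by the factor $1-\delta_r$. So the first product bounds the effect of changing $a$. By time reversal, the second bounds the effect of changing $b$. □

## 3 Ergodicity and model identifiability

From now on we assume:

(A2) $X$ is stationary and ergodic.

The products in Proposition 1 then tend to zero almost surely as $s\to-\infty$ and $t\to\infty$. Thus the limit defining $\mathbb P_\lambda$ exists, and pinned laws have the same limit.

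Let $g_t(i,j,k)=f(X_t,i,j)+f(X_{t+1},j,k)$. Call $u\in\mathbb R^d$ *null* if, almost surely, $u^Tg_1(i,j,k)$ is constant in $j$ for all $i,k$. Our identifiability condition is:

(I) The only null vector is $0$.

**Theorem 1.** *Under (A1) and (A2), $\mathbb P_{\lambda+u}=\mathbb P_\lambda$ if and only if $u$ is null. Hence (I) is necessary and sufficient for identifiability on $\mathbb R^d$.*

*Proof.* Suppose $u$ is null. Changing one interior label of a path does not change $u^TS_{s,t}$, so this sum depends only on the end labels. The pinned laws for $\lambda$ and $\lambda+u$ therefore agree, and so do their limits.

Conversely, every value $(i,k)$ of $(Y_0,Y_2)$ has positive probability given $X$. Given this value, the law of $Y_1$ is proportional to $\exp(\lambda^Tg_1(i,\cdot,k))$. These laws agree for $\lambda$ and $\lambda+u$ only if $u$ is null. □

For example, a feature $h(j)-h(i)$ with non-constant $h$ violates (I), although it meets the necessary conditions of [3, Corollary 1].

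Condition (I) also bounds the curvature of the likelihood from below. To see this we condition on alternate sites, as in Besag's coding method [8].

**Lemma 1.** *Assume (A1), (A2) and (I), and let $R>0$. There is $\kappa>0$ such that, almost surely for all large $n$,*
$$\operatorname{Var}(u^TS_{0,n})\ge\kappa n|u|^2$$
*for every $u$ and every chain law on $[0,n]$ with $|\lambda|\le R$.*

*Proof.* Take the sites of one parity in $[2,n-2]$. Their labels are independent given all other labels. Applying the law of total variance and averaging over the two parities gives
$$\operatorname{Var}(u^TS_{0,n})\ge\frac12\sum_{t=2}^{n-2}E\operatorname{Var}\big(u^Tg_t(y_{t-1},y_t,y_{t+1})\mid y_{t-1},y_{t+1}\big).$$
By conditioning on the labels outside the triple $(y_{t-1},y_t,y_{t+1})$, we see that each of its values has probability at least
$$\pi_t=q^{-3}\exp\big(-2R(F_{t-1}+F_t+F_{t+1}+F_{t+2})\big).$$
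Let $\tilde g_t(i,j,k)$ be $g_t(i,j,k)$ minus its arithmetic mean over $j$. The arithmetic mean minimizes the sum of squared deviations, so the $t$-th summand is at least $u^TG_tu$, where
$$G_t=\pi_t\sum_{i,j,k}\tilde g_t(i,j,k)\,\tilde g_t(i,j,k)^T.$$
The matrices $G_t$ are stationary and ergodic, and the factor $\pi_t$ makes them bounded. Their mean is positive definite by (I). The ergodic theorem completes the proof. □

## 4 A uniform bound on likelihood ratios

In this section the observations are fixed and arbitrary. We bound the Shtarkov sum [9] of the pinned laws. The strategy of controlling likelihood ratios by Shtarkov sums and hyperplane arrangements is used for logistic regression in [6]. In a chain, the transition probabilities depend on $\lambda$ through long matrix products, so we first linearize them by means of Viterbi scores.

A *convex partition* is a finite partition of $\mathbb R^d$ into convex cells. The *overlay* of several partitions consists of the non-empty intersections of one cell from each. The next lemma is a version of the familiar device of counting cells by an extremal point (see [10]).

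**Lemma 2.** *Consider $m\ge d$ convex partitions. If the overlay of any $d$ of them has at most $K$ cells, then the overlay of all of them has at most $\binom mdK$ cells.*

*Proof.* Choose one point in every cell of the full overlay. For a cell $C$ of one of the partitions, let $C'\subset C$ be the convex hull of the chosen points in $C$. To an overlay cell $C_1\cap\dots\cap C_m$ assign the point $z$ of least norm in the non-empty compact convex set $C_1'\cap\dots\cap C_m'$. This point lies in the cell and so determines it.

The sets $C_1',\dots,C_m'$ and the ball $\{x:|x|<|z|\}$ have no common point. By Helly's theorem, some $d+1$ of these convex sets have none, and the ball must be among them. Hence $z$ is the point of least norm in $\bigcap_{i\in I}C_i'$ for some $I$ with $|I|=d$. It is thus determined by $I$ and the cell $\bigcap_{i\in I}C_i$. □

In particular, the signs $(+,0,-)$ of $m$ affine functions cut $\mathbb R^d$ into at most $(3m)^d$ cells, and into at most $(3em/d)^d$ cells when $m\ge d$.

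**Theorem 2.** *Under (A1), for all observations, all $n\ge2$ and all $a,b\in\mathcal Y$,*
$$\sum_y\ \sup_{\lambda\in\mathbb R^d}Q_\lambda^{ab}(y)\le n^D,\qquad D=33\,d\log_2q.$$

*Proof. Step 1: linearization.* This auxiliary count uses the halving recursion of Gusfield [11] for parametric shortest paths; see [12,13] for related counts. We do not try to optimize it.

Order $\mathcal Y$. The *best path* from $i$ to $j$ on $[s,t]$ is the lexicographically first maximizer of $\lambda^TS_{s,t}$ with these end labels. Partition the values of $\lambda$ according to the $q^2$ best paths. This partition $\mathcal P_{s,t}$ is convex, since its cells are defined by strict and weak linear inequalities. Let $K(h)$ be the largest number of cells in an overlay of $d$ such partitions with $t-s\le h$, repetitions allowed. Then $K(1)=1$.

Given $d$ intervals of length at most $2h$, split each into two of length at most $h$, listing an interval of length one twice. By Lemma 2, the overlay of the resulting $2d$ partitions has at most $4^dK(h)$ cells. Both parts of a best path are best paths. So on each cell, a best path on an original interval is one of $q$ fixed concatenations, and the signs of their pairwise score differences determine which. At most $dq^4$ linear functions are involved in total. Therefore
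$$K(2h)\le(12eq^4)^dK(h)\le q^{10d}K(h),$$
and $K(n)\le(2n)^{10d\log_2q}$.

By Lemma 2 again, the overlay of $\mathcal P_{0,1},\dots,\mathcal P_{0,n}$ has at most $n^dK(n)$ cells. On each of them, all the scores
$$V_t(j)=\max\{\lambda^TS_{0,t}(y):y_0=a,\ y_t=j\},\qquad 1\le t\le n,$$
are linear in $\lambda$.

*Step 2: discretization.* For $2\le t\le n$ define the costs
$$c_t(i,j)=V_t(j)-V_{t-1}(i)-\lambda^Tf(X_t,i,j)\ge0.$$
Along a path $y$ from $a$ to $b$, they add up to $V_n(b)-\lambda^TS_{0,n}(y)$. Hence $Q_\lambda^{ab}(y)=\omega_\lambda(y)/W_\lambda$, where
$$\omega_\lambda(y)=\exp\Big(-\sum_{t=2}^nc_t(y_{t-1},y_t)\Big),\qquad W_\lambda=\sum_y\omega_\lambda(y).$$
The best path has cost zero, so $W_\lambda\ge1$.

Cut each cell of Step 1 by the signs of $c_t(i,j)-k/n$, for integers $0\le k\le qn^2$. On the cell these are at most $q^3n^3$ affine functions, so there are at most $(3q^3n^3)^d$ pieces. For $\lambda,\lambda'$ in the same piece, each cost either exceeds $qn$ at both points or differs between them by at most $1/n$. Consequently
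$$\omega_\lambda(y)\le e\,\omega_{\lambda'}(y)+q^{-n}.$$
Exchanging the two points and summing over the $q^{n-1}$ paths gives $W_{\lambda'}\le4W_\lambda$. Thus
$$Q_\lambda^{ab}(y)\le4e\,Q_{\lambda'}^{ab}(y)+q^{-n}.$$
Fixing one $\lambda'$ in each piece, we see that each piece contributes at most $12$ to the sum in the theorem. Finally,
$$12\,n^d(2n)^{10d\log_2q}(3q^3n^3)^d\le n^D\qquad(n\ge2).\qquad\square$$

## 5 Maximum Likelihood learning

We observe $(X_t,Y_t)$ for $0\le t\le n$ under $\mathbb P_{\lambda_*}$. The normalized log-likelihood of [2,3] and its pinned version are
$$\mathcal L_n(\lambda)=\frac1n\log Q_\lambda(Y_0,\dots,Y_n),\qquad \mathcal L_n^\circ(\lambda)=\frac1n\log Q_\lambda^{Y_0Y_n}(Y_0,\dots,Y_n).$$
Both are concave. Put
$$r_n=\sup\{|\lambda-\lambda_*|:\lambda\in\mathbb R^d,\ \mathcal L_n(\lambda)\ge\mathcal L_n(\lambda_*)\},$$
and define $r_n^\circ$ in the same way from $\mathcal L_n^\circ$. Let $\Theta$ be any closed parameter space containing $\lambda_*$, possibly $\mathbb R^d$. When $r_n<\infty$, a maximizer $\hat\lambda_n$ of $\mathcal L_n$ over $\Theta$ exists, and every maximizer satisfies $|\hat\lambda_n-\lambda_*|\le r_n$.

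### 5.1 Rates of convergence

**Theorem 3.** *Assume (A1), (A2) and (I). The following hold under $\mathbb P_{\lambda_*}$, for every $\lambda_*\in\mathbb R^d$.*

(i) *Without any further assumption,*
$$r_n=O_P\big(\sqrt{\log n/n}\big),\qquad r_n^\circ=O\big(\sqrt{\log n/n}\big)\ \text{almost surely}.$$

(ii) *If $\mathbb E F_0^p<\infty$ for some $p\ge1$, then $r_n=o(n^{-(p-1)/(2p-1)})$ almost surely. In particular, $\mathbb EF_0<\infty$ implies strong consistency.*

(iii) *If $\mathbb Ee^{cF_0}<\infty$ for some $c>0$, then $r_n=O(\sqrt{\log n/n})$ almost surely.*

*Proof.* Put $R=|\lambda_*|+1$ and $\ell_n(u)=n(\mathcal L_n(\lambda_*+u)-\mathcal L_n(\lambda_*))$. Define $\ell_n^\circ$ likewise, and let $\Lambda_n=\sup_u\ell_n^\circ(u)$. Theorem 2 says that
$$\mathbb E[e^{\Lambda_n}\mid X,Y_0,Y_n]\le n^D.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,
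$$\Lambda_n\le(D+2)\log n.\tag{1}$$

The Hessians of $\ell_n$ and $\ell_n^\circ$ are negatives of covariance matrices of $S_{0,n}$ under chain laws. By Lemma 1, almost surely for all large $n$,
$$|u|\le1,\quad\ell_n(u)\ge0\quad\Longrightarrow\quad\ell_n(u/2)\ge\kappa n|u|^2/8,\tag{2}$$
and the same holds for $\ell_n^\circ$. The sets $\{\ell_n\ge0\}$ and $\{\ell_n^\circ\ge0\}$ are convex and contain $0$. Hence $\min(r_n^\circ,1)^2\le8\Lambda_n/(\kappa n)$, which proves the second half of (i).

The difference $\ell_n-\ell_n^\circ$ is the log-likelihood ratio of the end labels. Their free law is the matrix $M_1\cdots M_n$, normalized to total mass one. Fix $2\le s\le n$ and $\lambda=\lambda_*+u$ with $|u|\le1$, and put $T_s=\sum_{t=s+1}^nF_t$. Replace $M_1$ and $M_s$ by the all-ones matrix, and replace $\lambda$ by $\lambda_*$ in $M_{s+1},\dots,M_n$. This changes the logarithm of each normalized entry by at most $2R(F_1+F_s)+2|u|T_s$.

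The all-ones matrix has rank one, so the modified product depends on $\lambda$ only through a scalar factor. That factor disappears on normalizing. Comparing $u$ with $0$, we obtain
$$\ell_n(u)\le\Lambda_n+4R(F_1+F_s)+2|u|T_s.$$
Combine this with (1) and (2) and solve the quadratic inequality. There is a constant $C$ such that, almost surely for all large $n$ and simultaneously for all $2\le s\le n$,
$$\min(r_n,1)\le C\left(\sqrt{\frac{\log n+F_1+F_s}{n}}+\frac1n\sum_{t=s+1}^nF_t\right).\tag{3}$$

First take $s=n$. Stationarity gives $F_n=O_P(1)$, which completes (i). Under the hypothesis of (iii), the Borel–Cantelli lemma gives $F_n=O(\log n)$ almost surely, which proves (iii).

For (ii), put $\beta=(p-1)/(2p-1)$ and $J_n=\epsilon n^{1/(2p-1)}$ with $\epsilon>0$. Let $s$ be the last index in $[2,n]$ with $F_s\le J_n$; it exists for large $n$. Then $\sqrt{F_s/n}\le\sqrt\epsilon\,n^{-\beta}$, and
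$$\frac1n\sum_{t=s+1}^nF_t\le J_n^{1-p}\cdot\frac1n\sum_{t=1}^nF_t^p\,\mathbf 1(F_t>J_n).$$
The last average tends to zero almost surely, since its upper limit is at most $\mathbb E[F_0^p\mathbf 1(F_0>K)]$ for every $K$. Also $J_n^{1-p}=\epsilon^{1-p}n^{-\beta}$. As $\beta<1/2$, (3) yields
$$\limsup_n\,n^\beta\min(r_n,1)\le C\sqrt\epsilon.$$
Let $\epsilon\to0$. □

The hypotheses of [3, Theorem 5] imply those of (ii). The tail condition there, imposed on a parameter space that spans $\mathbb R^d$, gives $\mathbb EF_0^p<\infty$ for some $p>1$. A non-singular limiting Hessian implies (I). Indeed, for null $u$ the sum $u^TS_{0,n}$ oscillates by at most $2|u|(F_1+F_n)$, so $u^T\nabla^2\mathcal L_n u\to0$ in probability.

### 5.2 The limit of the likelihood function

The remaining assertions of [3, Theorem 5] also need only a first moment.

**Proposition 2.** *Assume (A1), (A2) and $\mathbb EF_0<\infty$. For each $\lambda$, almost surely,*
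$$\nabla\mathcal L_n(\lambda)\to\mathbb E_{\lambda_*}f(X_1,Y_0,Y_1)-\mathbb E_\lambda f(X_1,Y_0,Y_1).$$
*Almost surely, $\mathcal L_n$ converges uniformly on compact sets to a deterministic function. Under (I), this function is strictly concave.*

*Proof.* We have $n\nabla\mathcal L_n(\lambda)=S_{0,n}(Y)-E_{Q_\lambda}S_{0,n}$. Under (A1) and (A2), the pair $(X,Y)$ is stationary and ergodic [3, Theorem 1 and its proof]. This handles the first term.

For the second, let $k<t\le n-k$. By Proposition 1, the means of the $t$-th feature vector under $Q_\lambda$ and $\mathbb P_\lambda(\cdot\mid X)$ differ by at most
$$2F_t\Big(\prod_{r=t-k}^{t-1}(1-\delta_r)+\prod_{r=t+1}^{t+k}(1-\delta_r)\Big).$$
The expectation of this stationary bound tends to zero as $k\to\infty$, by dominated convergence. The other $2k$ terms are $o(n)$ almost surely. The ergodic theorem for $X$ now gives the limit of the gradient.

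We have $\mathcal L_n(0)\to-\log q$ and $|\nabla\mathcal L_n|\le\frac2n\sum_{t=1}^nF_t$. Integrating the gradient along segments gives pointwise convergence of $\mathcal L_n$, and the Lipschitz bound makes it locally uniform. Strict concavity follows from Lemma 1. □

## 6 Optimality of the rates

Let $\mathrm{err}_m$ be the distance from $\lambda_*$ to the set of maximizers of $\mathcal L_m$ over $\mathbb R^d$, with $\mathrm{err}_m=\infty$ if that set is empty. In both examples below, $\mathcal Y=\{0,1\}$ and $\lambda_*=\mathbf e_1$, the first unit vector. We write $\sigma(z)=1/(1+e^{-z})$.

**Block processes.** A *letter* is a map $(i,j)\mapsto f(i,j)\in\mathbb R^d$. A *word* is a finite list of letters, the first of which does not depend on $i$. Its *size* is the sum of $\max_{i,j}|f(i,j)|$ over its letters.

Take a distribution on countably many words with finite mean length $\mu$, and concatenate independent words. Let $X_t$ record the current word and the position within it, in the stationary version of this process. Then $X$ is an irreducible positive recurrent Markov chain, so (A2) holds. We call the successive words *blocks*, with block $0$ containing time $0$. Blocks $1,2,\dots$ are i.i.d.

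Given $X$, the labels in different blocks are independent. The functions $\ell_m$ and $\ell_m^\circ$ are sums of concave block terms, each vanishing at $0$. For a block of size $z$, the gradient of its term has norm at most $2z$, and the Hessian has norm at most $z^2$. Call a block *inner* if it lies in $[1,m-1]$. For an inner block, the gradient at $0$ has conditional mean zero and second moment at most $z^2$.

The words are arranged in finite *levels*. Level $k\ge1$ is specified by an integer $n_k\ge2^k$, and these levels have total probability less than one. Level $0$ consists of the $d$ one-letter words $j\mathbf e_a$, which share the remaining probability equally. Two consecutive blocks of level $0$ occur with positive probability, so (I) holds.

We choose the $n_k$ inductively, growing so fast that:

- every word of level below $k$ has size at most $(\log n_k)^{1/4}$;
- the levels above $k$ have total probability at most $n_k^{-2}$.

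In the proofs we write $n=n_k$ and let $k\to\infty$.

### 6.1 The logarithm cannot be removed

**Theorem 4.** *There are CMCs with $d=5$ satisfying (A1), (A2) and (I) such that, for some $c>0$,*
$$\limsup_{m\to\infty}\ \mathbb P_{\lambda_*}\big(\mathrm{err}_m\ge c\sqrt{\log m/m}\big)>0.$$
*The same holds for the pinned estimate. Either of the following can be arranged:*

(a) *The model is logistic regression with i.i.d. covariates, and $\mathbb EF_0^p<\infty$ for a prescribed $p<2$.*

(b) *The features have exponential tails: $\mathbb Ee^{F_0/20}<\infty$.*

The idea is that one of $N$ rare events occurs, and fitting it gains about $\log N$ in log-likelihood. A second observation makes the full gain available only if another coordinate of $\lambda$ moves by order $\sqrt{\log N/n}$.

*Proof. The model.* Assume $3/2\le p<2$, and fix an integer $\gamma$ with $\gamma(1-p/2)>1+3p$. Take $n=N^\gamma$ with $N$ an integer. Put
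$$A=4\sqrt{n\log N},\qquad B=N^3\sqrt n,\qquad\rho=\sqrt{\log N/n}.$$
For $1\le l\le N$, let $\theta_l=2\pi l/N$ and $v_l=(\cos\theta_l,\sin\theta_l,1)$. Level $k$ has one word, of probability $1/n$, for each of the vectors
$$\xi_l=(-\log N,\ 0,\ Bv_l),\qquad\zeta_l=(-2\log N,\ -8A,\ 8Bv_l).$$
The word with vector $x$ has length $L=1$ in case (a), and $L=\lceil|x|\rceil$ in case (b). Its first letter is $jx/L$. Its other letters are
$$jx/L-10(\log L)\,\mathbf 1(i\ne j)\,\mathbf e_1.$$
Level $0$ also has this form, with $x=\mathbf e_a$.

For a random word, level $k$ contributes $O(N^{1+3p}n^{p/2-1})$ to $E|x|^p$. This is summable, which gives the moment in (a) and $\mu<\infty$. In case (b), every letter has norm at most $1+10\log L$, so $\mathbb Ee^{F_0/20}\le e^{1/20}E[L^{3/2}]/\mu<\infty$.

Call a block *on* if all its labels are $1$, and *off* if all are $0$. Let $|\lambda-\lambda_*|\le1/2$ and $\eta=\lambda^Tx$. These two labellings have weights $e^\eta$ and $1$. There are at most $2L^\nu$ labellings with $\nu\ge1$ changes, each of weight at most $(1+e^\eta)L^{-5\nu}$. Hence
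$$P_\lambda(\text{on})=(1-\epsilon)\sigma(\eta),\qquad P_\lambda(\text{off})=(1-\epsilon)\sigma(-\eta),\tag{4}$$
where $0\le\epsilon\le\epsilon(x):=3L^{-4}\mathbf 1(L\ge2)$. At level $k$ we have $\epsilon(x)\le3n^{-2}$.

We may also arrange that
$$E\big[x_2^2\,(2e^{x_1}+\epsilon(x))\big]<1,\tag{5}$$
because level $0$ contributes at most $2/5$ and level $k$ contributes $O(\log N/N)$.

*An event of positive probability.* Let $\mathcal E$ be the event that, for some $l$ and some distinct $s,t\in\{1,\dots,n\}$:

- block $s$ has vector $\xi_l$ and is on;
- block $t$ has vector $\zeta_l$ and is off;
- every other block among $1,\dots,3n$ either has level below $k$, or has level $k$, an index different from $l$, and is off.

A single block violates the last requirement with probability at most
$$n^{-2}+\frac2n+\frac Nn\big(N^{-1}+N^{-2}+6n^{-2}\big)\le\frac4n.$$
Different triples $(l,s,t)$ give disjoint events. Therefore
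$$\mathbb P(\mathcal E)\ge(1-o(1))\,Nn^2\cdot\frac1{nN}\cdot\frac1n\cdot(1-4/n)^{3n}\longrightarrow e^{-12}.$$

Take the sample size $m=\lceil2\mu n\rceil$. By the law of large numbers and Chebyshev's inequality, the following hold with probability tending to one:

- the number of inner blocks is between $n$ and $3n$;
- at most $7N$ of the blocks $1,\dots,3n$ have level $k$;
- the sum over these $3n$ blocks of the integrand in (5) is at most $3n$.

We work on the intersection of these events with $\mathcal E$.

*The likelihood on $|u|\le\rho$.* Let $G(u)$ be the log-probability, under $\lambda_*+u$, of the labels of the inner blocks of level $k$. By (4), $G(0)=-\log N+O(1)$.

Let $H(u)$ be the contribution to $\ell_m$ of the inner blocks of lower levels. Since $\mathbb E|\nabla H(0)|^2\le m\sqrt{\log n}$, we have $\rho|\nabla H(0)|=o_P(\log N)$. The blocks containing $0$ and $m$ have size $O_P(1)$ by stationarity, so they contribute $o_P(1)$. Uniformly in $|u|\le\rho$,
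$$\ell_m(u)=\log N+G(u)+\big[H(u)-u^T\nabla H(0)\big]+o_P(\log N).\tag{6}$$
The same formula holds for $\ell_m^\circ$.

*Points close to $\lambda_*$.* Let $|u|\le\rho/16$ and $\lambda=\lambda_*+u$. Keep only blocks $s$ and $t$ in $G$, and use $\log\sigma(z)\le z$ and $\log\sigma(-z)\le-z/8$. This gives
$$G(u)\le\lambda^T(\xi_l-\zeta_l/8)=-\tfrac34(1+u_1)\log N+Au_2\le-\tfrac12\log N+o(1).$$
The bracket in (6) is non-positive by concavity. Hence
$$\sup_{|u|\le\rho/16}\ell_m(u)\le\tfrac12\log N+o_P(\log N).\tag{7}$$

*A better point.* Put $u^\dagger=(0,\rho/4,w)$, where
$$w=\frac{\log N}{B}\big(N^2\cos\theta_l,\ N^2\sin\theta_l,\ 1-N^2\big).$$
Then $|w|\le2\log N/(N\sqrt n)$, so $|u^\dagger|\le\rho$ for large $k$. Also $Au_2^\dagger=\log N$. The quantity
$$Bw^Tv_j=\big(1-N^2(1-\cos(\theta_j-\theta_l))\big)\log N$$
equals $\log N$ for $j=l$ and is non-positive otherwise. At $\lambda=\lambda_*+u^\dagger$ we therefore have
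$$\lambda^T\xi_l=0,\qquad\lambda^T\xi_j\le-\log N\ \ (j\ne l),\qquad\lambda^T\zeta_j\le-2\log N\ \ (\text{all }j).$$
There are at most $7N$ inner blocks of level $k$, so (4) gives $G(u^\dagger)=O(1)$.

Now consider a lower-level block with vector $x$, and let $\bar y$ be its fraction of ones. Its feature sum in direction $u^\dagger$ is $\bar y\,x^Tu^\dagger$. We have $\rho|x|\le\rho(\log n)^{1/4}\to0$. So (4) gives $P_\lambda(\bar y\ne0)\le2e^{x_1}+\epsilon(x)$ on the segment from $\lambda_*$ to $\lambda_*+u^\dagger$. On that segment, the variance of $\bar y\,x^Tu^\dagger$ is at most
$$2(\rho/4)^2x_2^2\,(2e^{x_1}+\epsilon(x))+2|w|^2\sqrt{\log n}.$$
By Taylor's formula, the bracket in (6) at $u^\dagger$ is at least
$$-3n(\rho/4)^2-3n|w|^2\sqrt{\log n}=-\tfrac3{16}\log N-o(1).$$
Thus $\ell_m(u^\dagger)\ge\frac{13}{16}\log N-o_P(\log N)$.

Comparing with (7), with probability at least $e^{-12}-o(1)$ no maximizer lies within $\rho/16$ of $\lambda_*$. Since $\rho$ is of order $\sqrt{\log m/m}$, the theorem follows. □

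In these examples, the label frequencies in the blocks of level $0$ give a $\sqrt m$-consistent estimate. The logarithm is therefore a cost of Maximum Likelihood itself.

### 6.2 The almost sure exponents cannot be increased

**Theorem 5.** *Let $p\ge1$ and $\beta=(p-1)/(2p-1)$. There is a CMC with $d=2$ satisfying (A1), (A2) and (I), with $\mathbb EF_0^{p'}<\infty$ for all $0<p'<p$, such that*
$$\limsup_{m\to\infty}m^\beta\,\mathrm{err}_m\ge1/8\qquad\text{almost surely}.$$

Thus the exponent in Theorem 3(ii) is optimal for every $p$, and no moment of order below one ensures strong consistency.

*Proof.* Put $L=\lceil(n/\log n)^\beta\rceil$ and $J=n^{1-2\beta}\log^3n$. Write $[a,b,c]$ for the letter $(aj-c\mathbf 1(i\ne j),\ bj)$. Level $k$ is a single word, of probability $1/n$ and length $L+1$:
$$[-J,J,0],\quad\underbrace{[0,J,4J],\dots,[0,J,4J]}_{L-1},\quad[2J,0,4J].$$
The mean word length is finite. Level $k$ contributes $O(LJ^{p'}/n)$ to $\mathbb EF_0^{p'}$. Up to logarithms this is $n^{(p'-p)/(2p-1)}$, which is summable for $p'<p$.

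Under $\lambda_*$, the all-one labelling of this word has weight $e^J$, and the all-zero labelling has weight $1$. The others have total weight at most $2\sum_{\nu\ge1}L^\nu e^{2J-4J\nu}=o(1)$.

Let $\tau\ge1$ be the index of the first block of level at least $k$. With probability tending to one, this block has level $k$, all its labels are $1$, and $n/\log n\le\tau\le n\log n$. On this event let $m$ be the time of its $L$-th letter, so that the sample omits the last letter. Then $m\ge\tau$ and $L\le2m^\beta$.

Let $|u|\le1/(4L)$. In the truncated block, under $\lambda_*+u$, the all-zero labelling has weight $1$ and the all-one labelling has weight at most $e^{-J/2}$. The others have total weight at most $2\sum_{\nu\ge1}L^\nu e^{J/4-3J\nu}=o(1)$. So for large $k$, the all-zero labelling has probability at least $1/2$. The observed labels are all $1$, and this block therefore contributes at least
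$$JL/2\ge\tfrac12n^{1-\beta}(\log n)^{5/2}$$
to $\partial\ell_m(u)/\partial u_2$.

Block $0$ contributes $O_P(1)$. Blocks $1,\dots,\tau-1$ have total gradient $O_P(\sqrt n\log n)$ at $0$, and total Hessian norm at most $n(\log n)^{3/2}$. On the ball $|u|\le1/(4L)$, their gradient is thus uniformly $O_P(n^{1-\beta}\log^2n)$.

With probability tending to one, $\nabla\ell_m$ has no zero in this ball, and so
$$\mathrm{err}_m\ge\frac1{4L}\ge\frac{m^{-\beta}}8.$$
Events whose probabilities tend to one occur infinitely often almost surely. Since $m\ge n_k/\log n_k\to\infty$, the proof is complete. □

## 7 Conclusions

For ergodic observations, the local condition (I) decides whether the weights of a CMC can be learned. When it holds, Maximum Likelihood converges in probability at the rate $\sqrt{\log n/n}$ for any features, and no better rate holds for all such models. Moments matter for almost sure convergence only through the ends of the sample. Conditioning on the two end labels removes this dependence.

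Three questions remain open: the smallest dimension in which the logarithm of Theorem 4 can appear, the rates when the number of features grows with $n$, and the analogue of Theorem 3 on two-dimensional lattices.
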